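# A Krylov threshold for offline policy evaluation in general state spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krylov–Bellman boosting method of Xia and Wainwright selects a value function from learned features, using transitions that start from the stationary distribution of a reversible chain. We determine how far this selection step extends to offline data. Suppose that the density of the start state with respect to the stationary distribution varies by a factor of at most $\kappa$, that pairs of states are observed at lags $1,\dots,L$, and that the value function lies in a known finite class. Let $\rho$ be the conjugate gradient factor of the Bellman equation. We prove that the rate $n^{-1/2}$ is attainable if $\kappa\rho^{2L}<1$, and that no estimator attains it if $\kappa\rho^{2L}>1$. For effective horizon $H$, the critical lag is asymptotic to $\sqrt{H/8}\,\log\kappa$, whereas non-reversible chains require lags of order $H$. The transition is abrupt: a bounded number of lags below the threshold, the minimax rate is already $n^{-\Theta(1/\sqrt H)}$.

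## 1 Introduction

Policy evaluation in a large state space involves two tasks: finding functions that can represent the value function, and selecting among them. Krylov–Bellman boosting (KBB) [1] uses regression for the first and least-squares temporal differences (LSTD) for the second. Its analysis rests on the fact that LSTD is an orthogonal projection when the chain is reversible and sampled in stationarity. Xia and Wainwright ask whether guarantees survive with offline data, or without reversibility. We study the limits that these changes impose on any procedure used in place of LSTD.

Several positive results are known for offline data. Long look-ahead restores the contraction property of the projected Bellman operator [2]. Reweighting also restores it, given an estimate of the density ratio [3]. Xie and Jiang [4] select a value function by pairwise comparisons under a strong coverage condition. For reversible chains, Overmars, Goseling and Boucherie [5] prove that one-step off-policy TD converges when the discount factor is small relative to the distribution shift. Duan and Wainwright [6] analyze weighted multi-step methods with on-policy data.

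The closest lower bounds are those of Foster et al. [7] and Jia et al. [8]. Using non-reversible constructions, they show that realizability and concentrability do not imply polynomial sample complexity. Hu and Wager [9] obtain slow polynomial rates in partially observed models. These results do not say how much look-ahead is necessary, or whether reversibility reduces it. Reversibility is known to accelerate computation [10], and Krylov methods are known to be optimal in terms of matrix–vector products [11].

### 1.1 Our contributions

We show that the Krylov convergence factor also marks a statistical threshold, valid for estimators with unlimited computation. Theorem 1 attains the parametric rate above the threshold by combining the lags with Chebyshev weights. Our main result, Theorem 2, shows that this threshold cannot be improved. It also shows that, slightly below the threshold, reversibility improves the rate exponent by at most a constant factor. To our knowledge, both conclusions are new.

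Several ingredients come from earlier work. Chebyshev preconditioning is classical [12], and our estimator follows the testing approach of [4, 13]. Hiding latent states by a random partition appears in [7, 8, 14]. The dependence of $L^p$ spectra on $p$ is familiar from walks on trees [15], and Lemma 3 adapts Szegő's inequality for polynomials at a corner [16].

### 1.2 A preview

Fix $\kappa>1$, and let $L_\star\sim\sqrt{H/8}\,\log\kappa$ be the critical lag. The minimax error decays with the following exponent in the sample size.

| Largest lag | Reversible chains | All chains |
|---|---|---|
| $L\le L_\star-C_\kappa$ | $\asymp L/H$ | $\asymp L/H$ |
| $L>L_\star$ | $1/2$ | $\asymp\min\{1,L/H\}$ |

For reversible chains, the exponent therefore rises from order $H^{-1/2}$ to $1/2$ within a window whose width does not depend on $H$. As an example of the exact threshold, take discount factor $0.99$ and $\kappa=4$. Five lags give the parametric rate, and four do not.

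### 1.3 Paper organization and notation

Section 2 sets up the problem and Section 3 states the results. Section 4 contains the proofs, apart from two lemmas proved in the appendix. Section 5 discusses limitations.

We write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$. For a polynomial, $\|q\|=\max_{[-1,1]}|q|$. The Chebyshev polynomials of the first and second kind are $T_d$ and $U_d$. Positive constants $c,C$ may change between occurrences, and each proof specifies their dependence.

## 2 Background

### 2.1 Markov reward processes and offline data

Let $P$ be a Markov kernel on $\mathcal X$ with stationary distribution $\mu$, and let $r$ be a reward with $\|r\|_\infty\le1$. For $\gamma\in(0,1)$, the value function is $V^*=(I-\gamma P)^{-1}r$. It is bounded by $H=1/(1-\gamma)$.

The learner knows $\mathcal X$, $r$, and a class $\mathcal V\ni V^*$ of at most $N$ functions bounded by $H$. Start states come from an unknown distribution $\nu$ satisfying
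$$d\nu/d\mu\propto w,\qquad 1\le w\le\kappa,$$
where $\kappa>1$. For each lag $j=1,\dots,L$, the learner receives $n$ pairs
$$x\sim\nu,\qquad x'\sim P^j(\cdot\mid x).$$
All pairs are independent. The sampling model of [1] has $L=1$ and $\nu=\mu$.

For fixed $N\ge2$, define the minimax risk and its exponent by
$$\mathfrak M_n=\sup_{\mathcal X,r,\mathcal V}\ \inf_{\widehat V}\ \sup_{P,\mu,\nu}\mathbb E\|\widehat V-V^*\|_\mu,\qquad \alpha=\liminf_{n\to\infty}\frac{\log(1/\mathfrak M_n)}{\log n}.$$
Estimators may be randomized. We write $\alpha_{\rm rev}$ when $P$ must be reversible with respect to $\mu$, and $\alpha_{\rm all}$ otherwise.

### 2.2 Krylov filters

Let $\mathcal Q$ be the space of real polynomials of degree at most $L$ that vanish at $1/\gamma$. We call them *filters*. Writing $q(x)=(1-\gamma x)\tilde q(x)$, we have
$$q(P)(V-V^*)=q(P)V-\tilde q(P)r. \tag{1}$$
The data therefore give unbiased estimates of $\langle\phi,q(P)(V-V^*)\rangle_\nu$ for known functions $\phi$ and $V$.

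Define
$$\ell=\log\kappa,\qquad \beta=\operatorname{arccosh}(1/\gamma),\qquad L_\star=\frac{\ell}{2\beta}.$$
The conjugate gradient factor for the interval $[1-\gamma,1+\gamma]$ is $\rho=e^{-\beta}$. Thus $L>L_\star$ is equivalent to $\kappa\rho^{2L}<1$. Since $\beta\ge\tanh\beta\ge H^{-1/2}$, we have $L_\star\le\ell\sqrt H/2$.

A polynomial $u$ of degree at most $L$ with $\|u\|\le1$ satisfies $u(1/\gamma)\le T_L(1/\gamma)=\cosh L\beta$. By an affine rescaling, every filter that is nonnegative on $[-1,1]$ satisfies
$$\min_{[-1,1]}q\le\tanh^2(L\beta/2)\,\|q\|. \tag{2}$$

## 3 The threshold and its consequences

### 3.1 Upper and lower bounds

**Theorem 1 (Upper bounds).** *In each of the following cases, some estimator satisfies*
$$\mathbb E\|\widehat V-V^*\|_\mu\le C(\gamma,\kappa,L,p)\,(\log N/n)^{1/p}.$$

*(a) The chain is reversible, $L>L_\star$, and $p=2$.*

*(b) The chain is arbitrary, $p\ge2$, and $\kappa\gamma^{pL}<1$.*

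**Theorem 2 (Lower bounds).** *There is a constant $C_\kappa$, depending only on $\kappa$, such that the following hold for all $\gamma$ and $L$, even with $N=2$.*

*(a) If $L<L_\star$, then $\alpha_{\rm rev}\le L/(2L_\star)<1/2$.*

*(b) If $L\le L_\star-C_\kappa$, then $\alpha_{\rm rev}\le C_\kappa L/H$.*

*(c) For every $L$, we have $\alpha_{\rm all}\le C_\kappa L/H$.*

The proofs are in Sections 4.1 and 4.2. Together they give the table of Section 1.2.

**Corollary 1 (Cutoff).** *If $L>L_\star$, then $\alpha_{\rm rev}=1/2$. If $L\le L_\star-C_\kappa$, then*
$$\frac{L}{H\log\kappa}\le\alpha_{\rm all}\le\alpha_{\rm rev}\le\frac{C_\kappa L}{H}.$$
*For every $L$, we have $\alpha_{\rm all}\asymp\min\{1,L/H\}$, with constants depending only on $\kappa$.*

**Some intuition.** In $L^p$, the distribution shift costs a factor of at most $\kappa^{1/p}$, and a contraction in $L^p$ yields the rate $n^{-1/p}$. One might hope to compensate for a few missing lags by increasing $p$ slightly. However, for $p>2$ a reversible chain can behave as though it had complex spectrum, on which Chebyshev polynomials are very large. This loss outweighs the gain until $p$ is of order $H/L$.

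### 3.2 Consequences for KBB

Above the threshold, LSTD has an offline replacement. Take $q=1-T_L/T_L(1/\gamma)$. Given a finite-dimensional feature space $S$, choose $V_S\in S$ so that (1) is $\nu$-orthogonal to $S$. We show below that $q(P)$ is coercive on $L^2(\nu)$ with constant
$$c_0=1-\frac{\cosh(\ell/2)}{\cosh L\beta}.$$
Its norm is at most $1+\sqrt\kappa/\cosh L\beta\le3$. Céa's lemma then gives
$$\|V_S-V^*\|_\nu\le(3/c_0)\inf_{V\in S}\|V-V^*\|_\nu .$$

Below the threshold, no replacement has parametric accuracy, even when two given features span $V^*$. With one-step data and large $H$, the tolerance in assumption LSTD-Err of [1] cannot be guaranteed to decay with exponent above $C_\kappa/H$.

The constant in our proof of Theorem 1(a) is exponential in $L$. The next result shows that no estimator has a constant polynomial in $H$ near the threshold.

**Corollary 2 (Polynomial sample sizes).** *Fix $\kappa>1$, $A\ge1$ and $a\in(0,1)$. For all sufficiently large $H$, if $L\le H^{1-a}$ and $n\le H^A$, then the minimax risk over reversible chains is at least $H^{1-a}$.*

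For comparison, the estimate $\widehat V=0$ has error at most $H$.

## 4 Proofs

### 4.1 Proof of Theorem 1

Let $\psi(e)=|e|^{p-2}e$. We first find a filter $q$ and a constant $c_0>0$ such that
$$\langle\psi(e),q(P)e\rangle_\nu\ge c_0\,\mathbb E_\nu|e|^p\quad\text{for all bounded }e. \tag{3}$$

In case (a), take $q=1-T_L/\cosh L\beta$. Reversibility makes $T_L(P)$ a contraction on $L^2(\mu)$. Since $w^2+\kappa\le(\kappa+1)w$,
$$\langle we,T_L(P)e\rangle_\mu\le\frac{\|we\|_\mu^2+\kappa\|e\|_\mu^2}{2\sqrt\kappa}\le\cosh(\ell/2)\,\langle we,e\rangle_\mu .$$
This proves (3) with the constant stated in Section 3.2.

In case (b), take $q(x)=1-\gamma^Lx^L$. The norm of $P^L$ on $L^p(\nu)$ is at most $\kappa^{1/p}$. Hölder's inequality gives (3) with $c_0=1-\gamma^L\kappa^{1/p}$.

Let $\widehat{\mathbb E}_j$ average over the pairs at lag $j$. For $j=0$, use the start states at lag one and put $x'=x$. Let $q_j$ and $\tilde q_j$ be the coefficients of $q$ and $\tilde q$, and define
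$$\widehat T(V,V')=\sum_{j=0}^L\widehat{\mathbb E}_j\Big[\psi(V-V')(x)\,\Big\{q_j\,\frac{V+V'}{2}(x')-\tilde q_j\,r(x')\Big\}\Big].$$
Let $\widehat V$ minimize $\max_{V'\in\mathcal V}\widehat T(V,V')$ over $\mathcal V$.

Put $e=V-V^*$. By (1) and (3), the mean of $\widehat T(V,V^*)$ is at least $\frac{c_0}2\mathbb E_\nu|e|^p$. Since $p\ge2$ and $|e|\le2H$, each summand is bounded by $C$ and has variance at most $C\,\mathbb E_\nu|e|^p$. Here $C$ depends on $(\gamma,\kappa,L,p)$. Bernstein's inequality and a union bound show that, with probability at least $1-\delta$,
$$\widehat T(V,V^*)\ge\tfrac{c_0}{4}\,\mathbb E_\nu|V-V^*|^p-\epsilon_n\quad\text{for all }V\in\mathcal V,$$
where $\epsilon_n=C\log(N/\delta)/n$.

The statistic $\widehat T$ is antisymmetric, so on this event $\max_{V'}\widehat T(V^*,V')\le\epsilon_n$. Hence $\widehat T(\widehat V,V^*)\le\epsilon_n$, which gives $\mathbb E_\nu|\widehat V-V^*|^p\le8\epsilon_n/c_0$. Integrating the tail and using $d\mu/d\nu\le\kappa$ completes the proof. ∎

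### 4.2 Proof of Theorem 2

We reduce the theorem to a question about polynomials. A *test chain* $G=(P,m,w,f)$ consists of:

- a finite stochastic matrix $P$ with a positive invariant measure $m$, not necessarily normalized;
- a weight function $w$ with values in $[1,\kappa]$;
- a real function $f$ with no zeros.

In the reversible problem, we require $P$ to be reversible with respect to $m$. Set
$$J_p(G,q)=\sum_z m(z)w(z)\,|f(z)|^p\,\frac{[q(P)f](z)}{f(z)} .$$
A nonzero filter is *$p$-stable* if $J_p(G,q)\ge0$ for every test chain. Let $p_\star$ be the infimum of those $p>0$ for which a $p$-stable filter exists.

**Proposition 1.** *In either problem, for every $\bar p\in[1/2,p_\star)$ there is $c>0$ such that $\mathfrak M_n\ge c\,n^{-1/\bar p}$ for all $n$.*

We prove this in Section 4.3. The following three lemmas let us bound $p_\star$ from below.

**Lemma 1.** *If $q$ is $p$-stable and $\|q\|=1$, then $p\ge\max\{1,2L_\star/L\}$ and*
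$$\min_{[-1,1]}q\ge\max\Big\{\tanh^2\frac{\ell}{2p},\ \frac1p\tanh^2\frac\ell4\Big\}.$$

*Proof.* For $\lambda\in[-1,1]$, the *sign chain* on $\{\pm1\}$ flips with probability $(1-\lambda)/2$. The function $f(s)=s$ has eigenvalue $\lambda$, so stability gives $q(\lambda)\ge0$.

Now take two independent sign chains $s,s'$ with eigenvalues $\lambda,\lambda'$, and give each of the four states mass $1/2$. For $t>1$, let
$$f=\tfrac{t+1}2\,s+\tfrac{t-1}2\,s'.$$
Put $w=\kappa$ where $|f|=1$, and $w=1$ where $|f|=t$. Then
$$2J_p=(t+1)(\kappa+t^{p-1})\,q(\lambda)-(t-1)(\kappa-t^{p-1})\,q(\lambda'). \tag{4}$$
It follows that
$$\min_{[-1,1]} q\ge\sigma_p(t):=\frac{t-1}{t+1}\cdot\frac{\kappa-t^{p-1}}{\kappa+t^{p-1}} .$$

If $p<1$, then $\sigma_p(t)\to1$ as $t\to\infty$, contradicting (2). The choice $t=\kappa^{1/p}$ gives $\sigma_p=\tanh^2(\ell/2p)$, and (2) then yields $p\ge2L_\star/L$. Finally, $t=\kappa^{1/(2p)}$ gives
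$$\sigma_p\ge\tanh(\ell/4p)\tanh(\ell/4)\ge\tanh^2(\ell/4)/p .\qquad∎$$

For $0<\varphi\le\pi/2$, define the lens
$$\Lambda_\varphi=\Big\{z\in\mathbb C:\ \Big|\arg\frac{1-z}{1+z}\Big|<\varphi\Big\}.$$

**Lemma 2.** *A $p$-stable filter has nonnegative real part on $\Lambda_\varphi$, where $\varphi=\pi/2$ in the problem over all chains, and $\varphi=\arcsin(1-2/p)$ in the reversible problem with $p>2$.*

**Lemma 3.** *Suppose that $q\in\mathcal Q$ has $\|q\|=1$ and nonnegative real part on $\Lambda_\varphi$. Then, for a universal constant $C$,*
$$|q(\cosh b)|\le4\exp\big(Lb^{1+\varphi/7}\big)\quad\text{for }0<b\le1, \tag{5}$$
$$q(1)\le\frac{C\,L^{2-2\varphi/\pi}}{H\sin\varphi}. \tag{6}$$

These two lemmas are proved in Appendix A. For the rest of this subsection, constants depend only on $\kappa$, and $q$ is a $p$-stable filter with $\|q\|=1$.

**Parts (a) and (c).** Part (a) follows from Proposition 1 and Lemma 1. In the problem over all chains, the three lemmas give $c/p\le q(1)\le CL/H$. Thus $p_\star\ge cH/L$, which proves (c).

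**Part (b).** Suppose that $L\le L_\star-C_0$, where $C_0\ge1$ will be chosen. Put $\theta=1-2/p$. Lemma 1 gives $\theta\ge C_0/L_\star$.

*Step 1: $\theta$ is bounded below by a constant.* We may assume that $\theta\le\tanh(\ell/4)/(2\ell)$. Let $d=\lfloor L_\star\rfloor\ge L$, so that $\ell/4\le d\beta\le\ell/2$. Set
$$\sigma=\tanh^2\frac{\ell}{2p},\qquad u=\frac{1+\sigma-2q}{1-\sigma},\qquad E(b)=1-\frac{u(\cosh b)}{\cosh db}.$$
Lemma 1 gives $\|u\|\le1$. Moreover, $u(1/\gamma)=\cosh((1-\theta)\ell/2)$, so
$$E(\beta)\le1-e^{-\theta\ell/2}\le\theta\ell/2 .$$

Thus $u$ is nearly extremal at $1/\gamma$. We show that it remains so farther from the interval. The polynomial $W=(x^2-1)U_{d-1}$ has roots $x_k=\cos(k\pi/d)$ for $0\le k\le d$. Both $W'(x_k)$ and $(T_d-u)(x_k)$ have sign $(-1)^k$, the latter weakly. Partial fractions therefore give
$$\frac{T_d(x)-u(x)}{W(x)}=\sum_k\frac{e_k}{x-x_k},\qquad e_k\ge0 .$$
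This function is nonnegative and nonincreasing for $x>1$. Since $W(\cosh b)=\sinh b\,\sinh db$, we obtain, for $\beta\le b\le1$,
$$E(b)\le\frac{\sinh b\,\tanh db}{\sinh\beta\,\tanh d\beta}\,E(\beta)\le\frac{2L_\star\theta\, b}{\tanh(\ell/4)} .$$

Choose $b=\tanh(\ell/4)/(4L_\star\theta)$, which lies in $[\beta,1/C_0]$. Then $E(b)\le1/2$, so $u(\cosh b)\ge e^{db}/4$. On the other hand, Lemma 2 and (5), with $\varphi\ge\theta$, give $u(\cosh b)\le C\exp(db^{1+\theta/7})$. Hence
$$db\,(1-b^{\theta/7})\le C .$$
We have $db\ge c/\theta$ and $1-b^{\theta/7}\ge\frac12\min\{1,\frac\theta7\log C_0\}$. It follows that $\min\{1/\theta,\log C_0\}\le C_1$, where $C_1$ does not depend on $C_0$. Choosing $C_0>e^{C_1}$ proves that $\theta\ge\theta_0$ for some $\theta_0=\theta_0(\kappa)>0$.

*Step 2: $p$ is at least of order $H/L$.* Since $\sin\varphi=\theta\ge\theta_0$, Lemma 1 and (6) give
$$p\ge cH\,L^{-(2-2\varphi/\pi)}. \tag{7}$$
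Using $\varphi\ge\theta_0$ and $L\le C\sqrt H$, we first obtain $p\ge cH^{\theta_0/\pi}$. In particular, $L^{2/\sqrt p}\le C$. Next,
$$\pi/2-\varphi=2\arcsin(p^{-1/2})\le\pi/\sqrt p,$$
so $2-2\varphi/\pi\le1+2/\sqrt p$. Substituting into (7) yields $p\ge cH/L$. Proposition 1 completes the proof. ∎

### 4.3 Proof of Proposition 1

We stack test chains into a ladder on which $|f|$ grows geometrically. Below the top, $f$ satisfies the homogeneous Bellman equation on average, and the data will not reveal whether a small multiple of $f$ has been added to the value function. Constants may depend on $(\gamma,\kappa,L,\bar p)$, but never on the height $K$ of the ladder.

**Step 1: Finitely many test chains suffice.** Let $\mathcal Q_+$ be the cone of filters that are nonnegative on $[-1,1]$. Its section $\{\int_{-1}^1q=1\}$ is compact and convex.

Fix $p\in[1/2,\bar p]$. Each filter in the section has $J_p(G,q)<0$ for some $G$, and by compactness finitely many chains suffice. By the minimax theorem, one convex combination of these functionals is negative on the whole section. This combination is $J_p(G_p,\cdot)$, where $G_p$ is a disjoint union with rescaled measures. Rescaling $f$, we may assume $|f|\ge1$.

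For $p=1/2$, fix $t$ with $\sigma_{1/2}(t)>\tanh^2(L\beta/2)$. By (2) and (4), we may build $G_{1/2}$ entirely from four-state chains with this $t$.

Strict negativity persists for nearby $p$. Hence there are test chains $G^0=G_{1/2},G^1,\dots,G^I$ and a continuous partition of unity $(\chi_i)$ on $[1/2,\bar p]$, with $\chi_0(1/2)=1$, such that
$$\sum_i\chi_i(p)\,J_p(G^i,q)\le-c\|q\|\qquad\text{for }p\in[1/2,\bar p],\ q\in\mathcal Q_+ . \tag{8}$$
Choose a small $\tau>0$ such that $(\log t)/\tau$ is an integer, and round $\log|f|$ to $\tau\mathbb Z$. This leaves $G^0$ unchanged and preserves (8) with a smaller $c$.

Call $\tau^{-1}\log|f(z)|$ the *level* of $z$. All levels in these chains lie in $\{0,\dots,R\}$ for some $R$. Define the *defect* at level $k$ by
$$D_k(G,q)=\sum_{z\text{ at level }k}m(z)w(z)\,\frac{[q(P)f](z)}{f(z)},$$
so that $J_p=\sum_ke^{p\tau k}D_k$.

**Step 2: The ladder.** For a small $\eta_0>0$, set
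$$p_k=\min\{\bar p,\ \tfrac12+\eta_0(k-R)_+\},\qquad a_0=1,\qquad a_k=e^{-\tau p_k}a_{k-1}.$$
Then $a_K\le Ce^{-\bar p\tau K}$. For each $0\le k\le K$ and each $i$ with $\chi_i(p_k)>0$, take a copy of $G^i$ with $f$ multiplied by $e^{\tau k}$ and $m$ multiplied by $a_k\chi_i(p_k)$. At level $k\le K$, the disjoint union of these copies has defect
$$D_k(q)=\sum_i\sum_{j=0}^{\min(k,R)}a_{k-j}\,\chi_i(p_{k-j})\,D_j(G^i,q).$$

If $k>R$, then $D_k(q)/a_k$ differs from the left side of (8), evaluated at $p_k$, by $o(1)\|q\|$ as $\eta_0\to0$. This holds uniformly in $k$.

If $k\le R$, only $G^0$ contributes. Its defect at its upper level is a positive combination of values of $q$ on $[-1,1]$. Omitting that term only decreases the sum, so $D_k(q)\le a_kJ_{1/2}(G^0,q)$ on $\mathcal Q_+$.

For small $\eta_0$ and all $0\le k\le K$, we therefore have
$$D_k(q)\le-c\,a_k\|q\|\ \text{ on }\mathcal Q_+,\qquad |D_k(q)|\le Ca_k\|q\|\ \text{ on }\mathcal Q. \tag{9}$$

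**Step 3: Signs and probes.** Replace each transition matrix by $(1-\eta)P+\eta I$ for a small $\eta>0$. Then attach to each state a fair sign $\xi$, resampled at every step. The *label* of a state is the pair $(f,\xi)$.

We next add components called *probes*, which will let us adjust the law of the observed labels. Each probe is a symmetric lazy nearest-neighbor walk on $\{0,\dots,L\}$ with an attached sign, and has $w=\sqrt\kappa$. For each value $u=\pm e^{\tau k}$ with $0\le k\le K$, add the following probes, each of total mass $\eta a_k$:

- One probe has $f\equiv u$.
- For each $j\in\{1,\dots,L\}$ and each label $(u',s')$ with $u'\ne u$ and level in $[k-R,k+R]\cap[0,\infty)$, one probe has $f=u'$ at the state $(j,s')$ and $f=u$ elsewhere.

Only boundedly many probes touch each level, so (9) remains valid for small $\eta$.

**Step 4: Cancelling the defects.** Suppose that $q\in\mathcal Q$ is nonnegative on $[-1+\eta',1]$. Markov's inequality $\|q'\|\le L^2\|q\|$ shows that
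$$q+HL^2\eta'\|q\|(1-\gamma x)\in\mathcal Q_+ .$$
For a small fixed $\eta'>0$, (9) then gives $D_k(q)\le0$.

The cone generated by evaluations at points of $[-1+\eta',1]$ is closed, because this set is compact and the filter $1-\gamma x$ is positive on it. By separation, there is a finite representation
$$-D_k(q)=\sum_ib_i\,q(\lambda_i),\qquad b_i>0,\quad\lambda_i\in[-1+\eta',1].$$
Taking $q=1-\gamma x$ gives $\sum_ib_i\le Ca_k$. For each $i$, add a sign chain with eigenvalue $\lambda_i$, mass $b_i$, weight one and $f=\pm e^{\tau k}$, and attach a fresh sign $\xi$ to it. The defect at every level $k\le K$ is now zero.

Finally, add a copy of the whole construction with $f$ negated. The result is symmetric under both $f\mapsto-f$ and $\xi\mapsto-\xi$. Thus, for every label $y$ of level at most $K$,
$$\sum_{z\text{ with label }y}m(z)w(z)\,[q(P)f](z)=0\qquad\text{for all }q\in\mathcal Q. \tag{10}$$
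We also record four properties:

- $P\xi=0$, and $P(z,z)\ge c$ for every $z$.
- Levels within a component differ by at most $R$.
- The mass at level $k\le K$ lies between $ca_k$ and $Ca_k$.
- The total mass above level $K$ is at most $Ca_K$.

**Step 5: Two value functions with matching labels.** Take the reward $r=\xi$, and call the chain just constructed $(P_0,m_0,w_0)$. Its value function is $V_0=\xi$. For a small $\delta>0$, put $\varepsilon=\delta e^{-\tau(K+R)}$, so that $|\varepsilon f|\le\delta$. Define
$$h=\frac{\varepsilon(f-\gamma P_0f)}{\gamma\xi-(1-\gamma)\varepsilon f},\qquad P_1(z,z')=\frac{P_0(z,z')+h(z)\mathbf 1\{z'=z\}}{1+h(z)},\qquad m_1=(1+h)m_0 .$$
Since $h=O(\delta)$, the matrix $P_1$ is stochastic. Only diagonal flows have changed, so stationarity and reversibility are preserved. Substitution gives
$$\gamma P_1\xi=\varepsilon(f-\gamma P_1f). \tag{11}$$
Thus $P_1$ has value function $V_1=\xi+\varepsilon f$.

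For labels $y,y'$ and $0\le j\le L$, write
$$\pi^i_j(y,y')=\sum_{z\text{ with label }y}m_i(z)w_i(z)\,P_i^j(z,y').$$
We choose $w_1$ so that $\pi^1_j(y,\cdot)=\pi^0_j(y,\cdot)$ whenever $y=(u,s)$ has level $k\le K$.

Fix such a $y$. Let $\Psi_i(z)$ be the vector with a first entry equal to one, followed by the entries $P_i^j(z,y')$. Here $1\le j\le L$, and $y'=(u',s')$ ranges over the labels with $u'\neq u$ within $R$ levels of $y$.

Consider the states $(0,s)$ in the probes for $u$ from Step 3. The constant probe has $\Psi_0=(1,0,\dots,0)$. In the probe indexed by $(j,y')$, the only such label that can be reached is $y'$, and it is first reached at lag $j$. These vectors therefore form a triangular square matrix with inverse bounded by $C$. Since $\Psi_1=\Psi_0+O(\delta)$, the corresponding matrix for $\Psi_1$ also has a bounded inverse when $\delta$ is small.

With $w_1=w_0$, the two sums $\sum m_iw_i\Psi_i$ over the states labelled $y$ differ by $O(\delta a_k)$. Each of the selected probe states has mass at least $ca_k$. Changing their weights by $O(\delta)$ therefore makes the sums equal. For small $\delta$, the weights remain in $[1,\kappa]$, and no other starting label is affected.

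The signed measure $\pi^1_j(y,\cdot)-\pi^0_j(y,\cdot)$ now has mass zero and is supported on the two labels $(u,\pm1)$. In particular, it annihilates $f$. It remains to show that it annihilates $\xi$ for $j\ge1$. We have $\pi_j^0(y,\xi)=0$, while (11) gives
$$\gamma\,\pi^1_j(y,\xi)=\varepsilon\big\{\pi^0_{j-1}(y,f)-\gamma\,\pi^0_j(y,f)\big\}.$$
The right side vanishes by (10), applied with $q=x^{j-1}(1-\gamma x)$. Hence the rows agree. After normalization, the two laws of a pair of labels at any lag $j\le L$ differ by at most $Ca_K$ in total variation.

**Step 6: Hiding the states.** Let $\mathcal Y$ be the set of labels that occur, and take $\mathcal X=\mathcal Y\times[0,1)$. The functions $r,V_0,V_1$ depend only on the label. Set $\mathcal V=\{V_0,V_1\}$.

Under hypothesis $i$, let $\nu_i\propto m_iw_i$. For each label $y$, partition $[0,1)$ into intervals $I_z$ of lengths $\nu_i(z\mid y)$. Fix a large integer $M$ and draw independent uniform shifts $S_{y,k}$ for $0\le k<M$. For $v\in[0,1)$, assign the point $(y,(k+v)/M)$ to the class $A_z$ when
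$$v+S_{y,k}\in I_z\pmod 1 .$$
From a point of $A_z$, the chain draws $z'\sim P_i(z,\cdot)$ and moves to a uniform point of $A_{z'}$. Spread the stationary and sampling distributions uniformly over each class. For every choice of shifts, this is an admissible instance with value function $V_i$. Its sampling distribution $\bar\nu_i$ is uniform within each label, so it does not depend on the shifts.

The $2nL$ observed cell indices $k$ are independent and uniform. They are distinct except with probability at most $2(nL)^2/M$. When they are distinct, averaging over the shifts makes the positions $v$ independent and uniform, whatever the classes of the points. The averaged data laws under the two hypotheses therefore differ in total variation by at most
$$CnL\,e^{-\bar p\tau K}+4(nL)^2/M .$$
Choose the least $K$ that makes the first term at most $1/4$, and then choose $M$ to do the same for the second. This gives $\varepsilon\ge c\,n^{-1/\bar p}$.

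We have $|V_1-V_0|\ge\varepsilon$ everywhere, and $\bar\nu_0,\bar\nu_1$ are within $1/2$ in total variation. Every function $V$ thus satisfies
$$\|V-V_0\|_{L^1(\bar\nu_0)}+\|V-V_1\|_{L^1(\bar\nu_1)}\ge\varepsilon/2 .$$
Integrating against the common part of the two data laws, every estimator has averaged $L^1(\bar\nu_i)$ risk at least $\varepsilon/8$ for some $i$. Since $d\nu/d\mu\le\kappa$, we conclude that $\mathfrak M_n\ge\varepsilon/(8\kappa)$. ∎

### 4.4 Proofs of the corollaries

**Corollary 1.** Theorem 1(b) and the bound $\log(1/\gamma)\ge1/H$ give $\alpha_{\rm all}\ge\min\{1/2,L/(H\ell)\}$. When $L<L_\star$, the minimum is its second term. Given Theorems 1 and 2, it remains to check that $\alpha_{\rm rev}\le1/2$.

Take $r(x)=x$ on $\{\pm1\}$, and let the states be i.i.d. with mean either $0$ or $c/\sqrt{nL}$. For small $c$, the data laws are within $1/2$ in total variation. The value functions differ everywhere by $\gamma Hc/\sqrt{nL}$, so the two-point argument above applies. ∎

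**Corollary 2.** Fix an integer $k$ with $a(k+1)>A+1$, and put $p=2(A+1)/a$. Choose $\gamma_0$ so close to one that $2L_\star(\gamma_0)/k>p$. By Proposition 1 and Lemma 1, the reversible problem with discount $\gamma_0$ and $k$ lags has risk at least $c\,n^{-1/p}$.

Given an instance $P_0$ of that problem, define
$$P=(1-\eta)I+\eta P_0,\qquad\eta=\frac{\gamma_0(1-\gamma)}{\gamma(1-\gamma_0)}=O(1/H).$$
Its value function at discount $\gamma$ is $(1-\gamma_0)H$ times the original one. A lag-$j$ pair for $P$ is a pair for $P_0$ at a $\mathrm{Binomial}(j,\eta)$ lag. All $nL$ of these lags are at most $k$, except with probability at most $nL(L\eta)^{k+1}=o(1)$.

Conditionally on that event, the data for $P$ can be simulated from $nL$ pairs per lag for $P_0$. For large $H$, the conditioning at most doubles an estimator's risk. Hence
$$\mathfrak M_n\ge cH(nL)^{-1/p}\ge cH^{1-a/2},$$
with $c$ independent of $H$. ∎

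## 5 Discussion

Offline value selection in a reversible chain attains the parametric rate once the lag exceeds the number of conjugate gradient steps needed to offset the distribution shift. A bounded number of lags earlier, the exponent is of the same order as for arbitrary chains. In this model, reversibility reduces the necessary lag from order $H$ to order $\sqrt H$.

The lower bounds concern selection from given candidates. They do not apply if one also assumes a small regression class that fits the Bellman residual of every candidate, an assumption that on-policy LSTD does not need. They also concern independent pairs of states. Complete trajectories of length $L$ contain more information: Theorem 1 applies to them, but we have not determined their threshold. Other open questions are the boundary case $L=L_\star$ and the exact growth with $H$ of the optimal constant above the threshold.

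## A Further proofs

### A.1 Proof of Lemma 2

For the problem over all chains, take the deterministic cycle on $\mathbb Z_M$ with $w=1$ and $f(k)=\cos(\omega k+\phi)$, where $\omega\in2\pi\mathbb Z/M$. This is a test chain for almost every $\phi$. The average of $J_p$ over $\phi$ is a positive multiple of $\operatorname{Re}q(e^{i\omega})$. By density and the minimum principle, $\operatorname{Re}q\ge0$ on the unit disc, which is $\Lambda_{\pi/2}$.

For the reversible problem, let $\theta=1-2/p$ and fix $s>0$. Take the walk on $\{0,\dots,M\}$ with conductance $e^{-2sk}$ on the edge $(k,k+1)$. Put $w=1$ and
$$f(k)=e^{2sk/p}\cos(\omega k+\phi).$$
Away from the endpoints, $P$ multiplies $e^{(2s/p+i\omega)k}$ by
$$\lambda=\frac{\cosh(\theta s-i\omega)}{\cosh s}.$$
After averaging over $\phi$, every state at distance more than $L$ from the endpoints contributes the same positive multiple of $\operatorname{Re}q(\lambda)$ to $J_p$. The total contribution of the other states is bounded independently of $M$. Letting $M\to\infty$ gives $\operatorname{Re}q(\lambda)\ge0$.

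As $\omega$ varies, $\lambda$ traces an ellipse. By the minimum principle, $\operatorname{Re}q\ge0$ at every $z=x+iy$ satisfying
$$x^2+y^2\coth^2(\theta s)\le\frac{\cosh^2(\theta s)}{\cosh^2s}.$$
The left side is at most $|z|^2+y^2/(\theta s)^2$. Since $(\log\cosh)'(s)\le s$, the right side is at least $1-(1-\theta^2)s^2$. Optimizing over $s$ covers all $z$ with
$$\frac{2|y|\sqrt{1-\theta^2}}{\theta}<1-|z|^2 .$$
This set is $\Lambda_{\arcsin\theta}$. ∎

### A.2 Proof of Lemma 3

Put $\zeta=(1-z)/(1+z)$ and $F(\zeta)=q(z)$. The only pole of $F$ on the Riemann sphere is at $-1$, and its order is at most $L$. The function $F$ maps the sector $|\arg\zeta|<\varphi$ into the right half-plane, and $0<F\le1$ on the positive axis.

Map the sector to the half-plane by $\zeta^{\pi/(2\varphi)}$, and apply the Schwarz–Pick lemma to the points $\zeta$ and $|\zeta|$. With $\chi=\pi|\arg\zeta|/(2\varphi)$, this gives
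$$|F(\zeta)|\le\frac{1+\tan(\chi/2)}{1-\tan(\chi/2)}\le\frac2{\cos\chi}\le\frac{2\varphi}{\varphi-|\arg\zeta|}. \tag{12}$$

**Proof of (5).** By (12), $|F|\le4$ when $|\arg\zeta|\le\varphi/2$. Set $g=\pi/(2\pi-\varphi)$. The map $v=(-\zeta)^g$ sends the complement of this smaller sector to the right half-plane, and sends the pole to $1$. The maximum principle gives
$$|F|\le4\,\Big|\frac{1+v}{1-v}\Big|^L .$$
At $z=\cosh b$, we have $v=\tanh(b/2)^{2g}$. Since $2g\ge1+\varphi/7$ and $\operatorname{artanh}$ is convex on $[0,1)$,
$$\log\frac{1+v}{1-v}\le b\,\tanh(b/2)^{2g-1}\le b^{1+\varphi/7}.$$

**Proof of (6).** Now set $g=\pi/(2\pi-2\varphi)$ and $\epsilon=(4L)^{-1/g}$. Consider the sector of half-angle $\varphi$ translated by $\epsilon$. On its boundary,
$$\varphi-|\arg\zeta|\ge\frac{\epsilon\sin\varphi}{|\zeta|},\qquad|\zeta-2\epsilon|\ge\epsilon\sin\varphi .$$
The first inequality and (12) give $|F(\zeta)|\le\pi|\zeta|/\epsilon$. The second gives $|\zeta|\le3|\zeta-2\epsilon|/\sin\varphi$.

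The map $v=(\epsilon-\zeta)^g$ sends the complement of the translated sector to the right half-plane, and sends the pole to $v_0=(1+\epsilon)^g\ge1$. The point $2\epsilon$ lies inside the translated sector. By the maximum principle, on the complement,
$$\left|\frac{\epsilon F(\zeta)}{\zeta-2\epsilon}\Big(\frac{v_0-v}{v_0+v}\Big)^L\right|\le\frac{3\pi}{\sin\varphi}.$$
The disc $|\zeta|<\epsilon$ lies in the complement, and there $|v|\le1/(2L)$. Hence $|F|\le27\pi/\sin\varphi$ on this disc.

Finally, $F(0)=q(1)$, and $F$ vanishes at $\zeta_0=-(1-\gamma)/(1+\gamma)$. If $|\zeta_0|<\epsilon$, Schwarz's lemma gives
$$q(1)\le\frac{54\pi\,|\zeta_0|}{\epsilon\sin\varphi}.$$
Otherwise the same bound follows from $q(1)\le1$. Since $|\zeta_0|\le1/H$ and $1/g=2-2\varphi/\pi$, this proves (6). ∎
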